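\documentclass[11pt,reqno]{amsart}
\usepackage{amsmath,amsfonts,amsthm,amssymb}
\usepackage[letterpaper,margin=3cm]{geometry}

\newcommand{\bR}{\mathbb{R}}
\newcommand{\bE}{\mathbb{E}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\Meq}{\mathcal{M}^{\mathrm{eq}}}
\newcommand{\Mfr}{\mathcal{M}^{\mathrm{fr}}}
\newcommand{\one}{\mathbf{1}}

\newtheorem{theorem}{Theorem}
\newtheorem{definition}{Definition}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}

\begin{document}

\title[Natural gradient for Gaussian mixtures]{Optimal transport natural gradient for Gaussian mixtures: global convergence at a rate independent of the number of components}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We prove that the Wasserstein natural gradient flow converges globally and exponentially fast when a univariate Gaussian location mixture is fitted under the $L^2$-Wasserstein loss. For unit variance and means in $[-D,D]$, the rate is at least $\exp(-CD^2)$. It does not depend on the number of components, their separation or the initial point. This holds for equal weights, where the likelihood has bad local maxima, and also for free weights. The order $D^2$ in the underlying gradient inequality is optimal. For $K$ equal weights and unrestricted means, we obtain a rate depending only on $K$, and a projected Forward-Euler scheme that reaches accuracy $\epsilon$ in $\exp(CK^4)+\log_2\log_2(1/\epsilon)$ steps. For empirical or misspecified targets, the flow reaches the best approximation error up to a constant factor. The proofs compare the transport residual with a tangent vector having the same zeros, by means of the Harish-Chandra--Itzykson--Zuber integral. Examples show that global convergence fails for component-specific variances and in dimension five.
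\end{abstract}

\maketitle

\section{Introduction}
Fitting a parametric family $\cM$ to a target distribution $\rho_e$ leads to the problem
\[
\text{minimize}\quad d(\rho,\rho_e)\quad\text{over}\quad\rho\in\cM .
\]
For Gaussian mixtures this problem is nonconvex, and the parametrization degenerates whenever components approach each other. The success of a local method depends both on the loss $d$ and on the geometry in which descent is measured.

The classical loss is the Kullback-Leibler divergence, whose geometry gives the Fisher-Rao natural gradient \cite{Amari}. Jin, Zhang, Balakrishnan, Wainwright and Jordan \cite{Jin} showed that this loss has arbitrarily bad local minima already for three equally weighted unit-variance Gaussians on the line, even with infinitely many samples.

Chen and Li \cite{CL} proposed to use optimal transport for both the loss and the geometry. They pulled the $L^2$-Wasserstein metric back to a tensor $G_W(\theta)$ on the parameter space and studied the flow
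\begin{equation}\label{eq:flow}
\frac{d\theta}{dt}=-G_W(\theta)^{-1}\nabla_\theta R,\qquad R=\frac12W_2(\rho_\theta,\rho_e)^2 .
\end{equation}
In one dimension they proved that $G_W$ equals the Hessian of $R$ at the true parameter, so that the method is asymptotically Newton's method. Their experiments on mixtures converge quickly from distant starting points, which this local result does not explain. They left non-asymptotic results as a direction for further work.

In this paper we give a global, non-asymptotic theory for location mixtures with any number $K$ of components. We treat both equal and free weights. For every target in the model, we prove the gradient inequality
\begin{equation}\label{eq:PL}
\nabla_\theta R^T\,G_W(\theta)^{-1}\,\nabla_\theta R\ \ge\ 2c^2R,
\end{equation}
together with its extension to the singular points of the model. With the variance normalized to one, the constant is
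\[
c=\begin{cases}
e^{-CD^2}&\text{for means in $[-D,D]$, $D\ge1$, and every $K$ (Theorem \ref{thm:D})},\\
e^{-CK^4}&\text{for equal weights and arbitrary means (Theorem \ref{thm:K})}.
\end{cases}
\]
Here and below, $C$ denotes an absolute constant that may change from line to line. No separation and no lower bound on the weights are assumed. The first bound is uniform in $K$, although $G_W$ becomes arbitrarily ill-conditioned as $K$ grows, and its exponent has the optimal order in $D$.

It follows that the loss has no spurious local minima, and that the flow converges exponentially from every starting point. For an arbitrary target it reaches the best approximation error up to the factor $4/c$ (Theorem \ref{thm:flow}). For equal weights we also obtain a global form of the Newton property (Theorem \ref{thm:euler}).

We remark that \eqref{eq:PL} has a geometric meaning. Mixtures do not form a totally geodesic family, so the optimal transport from one mixture to another leaves the model. The inequality says that its initial direction stays a definite angle away from being orthogonal to the model. To prove this, we split the difference of the two distribution functions into pieces with the largest possible number of zeros. Each piece is matched with a tangent vector having the same zeros. Their ratio is a ratio of unitary matrix integrals, and it varies slowly where the zeros are dense. This gain removes the dependence on $K$.

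In the literature, global convergence of likelihood methods is known for two symmetric components \cite{DTZ} and for well-separated mixtures under overparametrization \cite{Zhou}; local linear rates are studied in \cite{WCF}. Wasserstein-Fisher-Rao descent reaches the nonparametric maximum likelihood estimate from initial measures of full support \cite{YWR,WFR}. The closest landscape result is \cite{EM}: on the line and with free weights, every suboptimal stationary point of the population likelihood is a strict saddle. By \cite{Jin} this cannot extend to equal weights. For transport losses, a benign landscape was observed numerically in small examples in \cite{KRH}, and Mena \cite{Mena} excluded certain bad configurations for an entropic loss under separation. We know of no earlier global exponential rate that is uniform in the separation and in the number of components.

Several of our tools are classical. Counting sign changes is a standard method for mixtures \cite{Lindsay} and in nonlinear approximation \cite{Braess}. Decomposition into elements with maximally many zeros comes from the theory of Chebyshev systems \cite{KS}. The positivity in Lemma \ref{lem:det} is a form of the monotonicity of ratios of generalized Vandermonde determinants in Khare and Tao \cite{KT}.

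Section \ref{sec:review} recalls the Wasserstein natural gradient and defines the models. Section \ref{sec:ineq} proves the gradient inequalities, and section \ref{sec:conv} derives the convergence results. Section \ref{sec:examples} gives examples marking the limits of the theory. Section \ref{sec:comparison} compares the method with Fisher-Rao and Euclidean descent, and section \ref{sec:discussion} lists what remains open.

\section{Review of the Wasserstein Natural Gradient}\label{sec:review}
Let $\varphi$ and $\Phi$ be the standard normal density and distribution function. A location mixture is a density $\rho=\varphi*\nu$. A known variance $\sigma^2$ reduces to this case by measuring lengths in units of $\sigma$.

\begin{definition}[Mixture models]
For $1\le D\le\infty$, the equal weight model $\Meq_{K,D}$ consists of the mixtures with $\nu=\frac1K\sum_{i=1}^K\delta_{\mu_i}$ and real means $-D\le\mu_1\le\dots\le\mu_K\le D$. For $1\le D<\infty$, the free weight model $\Mfr_{K,D}$ consists of the mixtures for which $\nu$ is carried by at most $K$ points of $[-D,D]$. A mixture is regular if $\nu$ has $K$ distinct atoms, all in $(-D,D)$.
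\end{definition}

We write $F$ for the distribution function of $\rho$ and $Q=F^{-1}$. The map $\rho\mapsto Q$ is an isometry from $W_2$ into $L^2(0,1)$, and closed bounded subsets of both models are compact. For a target $\rho_e$ with finite second moment, the optimal map is $T=Q_e\circ F$. Its displacement $\psi(x)=T(x)-x$ satisfies $\|\psi\|_{L^2(\rho)}=W_2(\rho,\rho_e)$.

If $F-F_t=tu+o(t)$ along a curve $\rho_t$, we call $u$ its flux. The Wasserstein norm of a flux and the metric tensor of \cite{CL} are
\[
\|u\|_\rho^2=\int\frac{u^2}{\rho}\,dx,\qquad G_W(\theta)_{ij}=\int\frac{\partial_{\theta_i}F\,\partial_{\theta_j}F}{\rho}\,dx .
\]
A descent curve may reach points that are not regular, where some directions are one-sided.

\begin{definition}[Admissible fluxes and slope]
The convex cone $\cU(\rho)$ is generated by the following functions, where $\mu,\mu'$ range over the atoms of $\nu$:
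\begin{enumerate}
\item[(a)] $\varphi(x-\mu)$ if $\mu<D$, and $-\varphi(x-\mu)$ if $\mu>-D$;
\item[(b)] for equal weights, $(x-\mu)\varphi(x-\mu)$ if $\mu\in(-D,D)$ is a repeated mean;
\item[(c)] for free weights, $\Phi(x-\mu)-\Phi(x-\mu')$, and also $\Phi(x-\mu)-\Phi(x-D)$ if $\nu$ has fewer than $K$ atoms.
\end{enumerate}
The slope of $R$ at $\rho$ is $s(\rho)=\sup\{\int\psi u\,dx:\ u\in\cU(\rho),\ \|u\|_\rho\le1\}$.
\end{definition}

These generators move a mean, split a repeated mean and transfer weight. We record two elementary lemmas. The Jensen argument in the first appears in \cite{JZ}, and its part (iii) is the one-dimensional case of \cite{Peyre}.

\begin{lemma}\label{lem:basic}
Let $\rho=\varphi*\nu$ and $\rho_*=\varphi*\nu_*$, where $\nu,\nu_*$ have a coupling $(M,M_*)$ with $|M-M_*|\le B$. Let $f=F-F_*$, let $\psi$ be the displacement from $\rho$ to $\rho_*$, and define $\ell\ge0$ by $\rho(x)=\varphi(\ell(x))$. Then:
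\begin{enumerate}
\item[(i)] $|\psi|\le B$ and $\psi=f/\bar\rho$, where $\bar\rho(x)=\int_0^1\rho_*(x+t\psi(x))\,dt$;
\item[(ii)] if $|y-x|\le B$, then
\[
e^{-2B\ell(x)-2B^2}\le\frac{\rho_*(y)}{\rho(x)}\le e^{2B\ell(x)},\qquad|\rho_*'(y)|\le(\ell(x)+2B)\rho_*(y);
\]
\item[(iii)] $W_2(\rho,\rho_*)\le2\|f\|_\rho$.
\end{enumerate}
\end{lemma}
\begin{proof}
Part (i) follows from $F_*(x-B)\le F(x)\le F_*(x+B)$ and $F=F_*\circ T$.

If a random variable $\xi$ satisfies $\bE\varphi(\xi)=\varphi(\ell)$ with $\ell\ge0$, then $\bE[|\xi|\varphi(\xi)]\le\ell\varphi(\ell)$. This is Jensen's inequality for $e^{t^2/2}$ under the law weighted by $\varphi(\xi)$. Apply it to $\xi_t=(1-t)(x-M)+t(y-M_*)$, with $\bE\varphi(\xi_t)=\varphi(\ell_t)$. We get $|\frac{d}{dt}\ell_t^2|\le4B\ell_t$. Hence $|\ell_1-\ell_0|\le2B$, and (ii) follows.

The curve $(1-t)\rho+t\rho_*$ has flux $f$ and density at least $(1-t)\rho$. Its length is at most $\|f\|_\rho\int_0^1(1-t)^{-1/2}dt$, which gives (iii).
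\end{proof}

\begin{lemma}\label{lem:curve}
For each $u\in\cU(\rho)$ there is a curve $\rho_t$ in the model, defined for small $t\ge0$, whose displacements $\psi_t$ from $\rho$ satisfy $\psi_t/t\to u/\rho$ in $L^2(\rho)$. Along it, $\frac{d}{dt}R(\rho_t)|_{t=0}=-\int\psi u\,dx$.
\end{lemma}
\begin{proof}
Move means and weights linearly in $t$. For a generator of type (b), displace two equal means by opposite multiples of $\sqrt t$. Taylor expansion gives $|F-F_t-tu|\le At^{3/2}e^{A|x|}\varphi(x)$, with $A$ independent of $t$. By Lemma \ref{lem:basic}, $\psi_t=(F-F_t)/\bar\rho_t$, where $\bar\rho_t\ge e^{-A(1+|x|)}\varphi(x)$ after enlarging $A$. Thus $\psi_t\to0$ and $\bar\rho_t\to\rho$ pointwise, and dominated convergence applies. Finally, $R(\rho_t)=\frac12\|\psi-\psi_t\|^2_{L^2(\rho)}$.
\end{proof}

At regular points $\cU(\rho)$ is the whole tangent space, $G_W$ is positive definite, and
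\[
s(\rho)^2=\nabla_\theta R^T\,G_W(\theta)^{-1}\,\nabla_\theta R .
\]
Near such points $\theta\mapsto Q_\theta\in L^2(0,1)$ is $C^1$, since its partial derivatives are continuous pointwise and have continuous norms.

\section{Gradient Inequality}\label{sec:ineq}
In this section the target $\rho_*=\varphi*\nu_*$ belongs to the same model as $\rho$, and $\rho\ne\rho_*$. We keep the notation of Lemma \ref{lem:basic}. The displacement $\psi$ has the sign of the residual $f=F-F_*$. We look for an admissible flux with the same sign and a comparable size.

\subsection{A determinant estimate}
For $x,y\in\bR^k$, put $\Delta(x)=\prod_{i<j}(x_j-x_i)$, $X=\operatorname{diag}(x)$ and $Y=\operatorname{diag}(y)$. The Harish-Chandra--Itzykson--Zuber formula \cite{HC,IZ} states that
\begin{equation}\label{eq:HCIZ}
E_k(x;y):=\frac{\det(e^{x_iy_j})}{\Delta(x)\Delta(y)}=\frac1{1!\,2!\cdots(k-1)!}\int_{U(k)}e^{\operatorname{tr}(XVYV^*)}\,dV,
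\end{equation}
where $dV$ is the Haar probability measure. Thus $E_k$ extends to a smooth positive function, symmetric in $x$ and in $y$. We set $E_0=1$ and $a_i(x;y)=\partial_{x_i}\log E_k(x;y)$.

\begin{lemma}\label{lem:det}
Let $x,y,y'\in\bR^k$.
\begin{enumerate}
\item[(i)] We have $\min_jy_j\le a_1(x;y)\le\max_jy_j$ and $|a_1(x;y)-a_1(x;y')|\le\|y-y'\|_\infty$.
\item[(ii)] If $y,y'\in[-D,D]^k$, and $n\ge1$ of the points $x_i$ lie within distance $L$ of $x_1$, then
\[
|a_1(x;y)-a_1(x;y')|\le\frac{\|y-y'\|_1+2D^2L}{n}.
\]
\end{enumerate}
\end{lemma}
\begin{proof}
We first show that the matrix $(\partial_{y_j}a_i)$ is doubly stochastic. Fix $z,w\in\bR^{k-1}$ and put $e(\xi,\eta)=E_k(\xi,z;\eta,w)$. After cancelling Vandermonde factors, the Desnanot-Jacobi identity reads
\[
e(\xi,\eta)e(\xi',\eta')-e(\xi,\eta')e(\xi',\eta)=(\xi'-\xi)(\eta'-\eta)\,E_{k+1}(\xi,\xi',z;\eta,\eta',w)\,E_{k-1}(z;w).
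\]
Hence $\partial_\xi\partial_\eta\log e>0$, and all entries are positive. Adding $t$ to every $y_j$ multiplies $E_k$ by $e^{t\sum x_i}$, so the rows sum to one. By symmetry in $x$ and $y$, so do the columns.

Let $H=VYV^*$, and let $\bE$ denote expectation under the probability measure proportional to the integrand in \eqref{eq:HCIZ}. Then $a_1=\bE H_{11}$. This and the row sums give (i).

The integral in \eqref{eq:HCIZ} depends on a Hermitian matrix $X$ only through its eigenvalues. Suppose $x_1\ne x_i$, and add $t$ to the entries $(1,i)$ and $(i,1)$ of $X$. The eigenvalues $x_1,x_i$ move by $\pm t^2/(x_1-x_i)+O(t^4)$. Comparing coefficients of $t^2$ gives
\[
a_1-a_i=2(x_1-x_i)\,\bE(\operatorname{Re}H_{1i})^2=(x_1-x_i)\,\bE|H_{1i}|^2 .
\]
The second equality uses invariance under conjugation by diagonal unitary matrices. If $x_1=x_i$, then $a_1=a_i$ by symmetry. Since $\sum_i|H_{1i}|^2\le D^2$, the number $a_1$ differs by at most $D^2L/n$ from the average of $a_i$ over the $n$ given indices. By the column sums, this average changes by at most $\|y-y'\|_1/n$ when $y$ is replaced by $y'$. This proves (ii).
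\end{proof}

\subsection{Decomposition of the residual}
\begin{proposition}\label{prop:dec}
There is a finite decomposition $f=\sum_bf_b$ with $f_bf\ge0$, and there are fluxes $u_b\in\cU(\rho)$, such that
\begin{equation}\label{eq:pieces}
\begin{aligned}
f_b(x)&=\pm\,\varphi(x)\prod_{l=1}^{k-1}(x-z_l)\int E_k(x,z;y)\,d\lambda(y),\\
u_b(x)&=\pm\,\varphi(x)\prod_{l=1}^{k-1}(x-z_l)\int E_k(x,z;y')\,d\lambda'(y').
\end{aligned}
\end{equation}
The sign, $k$ and $z\in\bR^{k-1}$ depend on $b$ and are the same in both lines. The measures $\lambda,\lambda'$ depend on $b$ and are positive, finite and compactly supported. For $y\in\operatorname{supp}\lambda$ and $y'\in\operatorname{supp}\lambda'$, the coordinates of $y$ lie in the convex hull of the atoms of $\nu+\nu_*$, and:
\begin{enumerate}
\item[(i)] if $D<\infty$, then $y,y'\in[-D,D]^k$ and $\|y-y'\|_1\le12D$;
\item[(ii)] for equal weights, $k\le K$ and $\|y-y'\|_\infty\le\max_i|\mu_i-\mu_i^*|$.
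\end{enumerate}
\end{proposition}
\begin{proof}
\emph{Step 1: functions with prescribed zeros.} A slot is a point or a bounded open interval $J$. We write $\one_J$ for the unit mass or the Lebesgue measure on it. For disjoint slots $J_1<\dots<J_k$ and $z\in\bR^{k-1}$, put
\[
H_J(x)=\varphi(x)\prod_l(x-z_l)\int E_k(x,z;y)\Delta(y)e^{-|y|^2/2}\prod_j\one_{J_j}(dy_j).
\]
Expanding the determinant along the row of $x$ gives
\begin{equation}\label{eq:cofactor}
H_J=\sum_{j=1}^k(-1)^{k-j}c_j\,\varphi*\one_{J_j},\qquad c_j>0,
\end{equation}
because $c_j$ is the corresponding integral of $E_{k-1}(z;\cdot)$ over the other slots. Likewise, by multilinearity, the interpolation determinant of the functions $\varphi*\one_{J_j}$ at any $k$ real points, with multiplicity, is a nonzero multiple of a positive integral of $E_k$. So no nontrivial combination of them has $k$ zeros, and those vanishing at $z$ are the multiples of $H_J$.

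\emph{Step 2: the pieces $f_b$.} We have $f=\varphi*h$, where $h(y)=(\nu-\nu_*)((-\infty,y])$. Let $I_1,\dots,I_N$ be the open intervals between consecutive atoms of $\nu+\nu_*$ on which $h\ne0$, and let $h_j$ be the values of $h$ on them. For $b\in\bR^N$ put $f_b=\sum_jb_j\,\varphi*\one_{I_j}$. The cone
\[
\{b:\ b_jh_j\ge0\text{ for all }j,\quad f_bf\ge0\text{ on }\bR\}
\]
is closed, convex and pointed. Its element $(h_j)$ is therefore a finite sum of vectors $b$ spanning extreme rays. Fix one, and relabel the intervals with $b_j\ne0$ as $I_1<\dots<I_k$.

Suppose $f_b$ had at most $k-2$ real zeros, with multiplicity. Then there would be a vector $b'$, supported on the same intervals and not parallel to $b$, such that $f_{b'}/f_b$ is continuous on $\bR$. This ratio is bounded, since the terms of $I_1$ and $I_k$ dominate at $-\infty$ and $+\infty$. Thus $b\pm tb'$ would lie in the cone for small $t$, contrary to extremality. By Step 1, $f_b$ is a multiple of $H_I$ for some $z$, and the signs $\varepsilon_j$ of $h$ on $I_j$ alternate.

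For any slots $J$, the coefficient of $\varphi*\one_{J_j}$ in $\varepsilon_kH_J$ has sign $\varepsilon_j$. It remains to choose the slots. Below, $y_j\in\overline{I_j}$ for $1\le j\le k$, with $y_j=-D$ for $j<1$ and $y_j=D$ for $j>k$.

\emph{Step 3: equal weights.} Let $n_j$ be the number of means $\mu_i$ to the left of $I_j$. Put $i(j)=n_j$ if $\varepsilon_j=+$, put $i(j)=n_j+1$ if $\varepsilon_j=-$, and let $m_j=\mu_{i(j)}$. The interval $I_j$ lies between $\mu_{i(j)}$ and $\mu^*_{i(j)}$. It is to the right of $m_j$ if $\varepsilon_j=+$, and to the left otherwise.

If $(\varepsilon_j,\varepsilon_{j+1})=(+,-)$, then $m_j<m_{j+1}$. If $(\varepsilon_j,\varepsilon_{j+1})=(-,+)$, the integer-valued function $Kh$ rises by at least two, so $n_{j+1}\ge n_j+2$. In both cases $i(j)<i(j+1)$. Hence $k\le K$, and $m_j=m_{j+1}$ occurs only at a repeated mean in $(-D,D)$, with signs $(-,+)$.

Define $u_b$ by \eqref{eq:pieces} with $\lambda'=\delta_m$. If the $m_j$ are distinct, \eqref{eq:cofactor} expresses $u_b$ through generators of type (a). Otherwise, replace $m_{j+1}$ by $m_j+\eta$ in each equal pair. The pair then contributes a multiple of $\varphi(x-m_j)$ and a positive multiple of
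\[
\frac{\varphi(x-m_j-\eta)-\varphi(x-m_j)}{\eta}\ \longrightarrow\ (x-m_j)\varphi(x-m_j)\qquad(\eta\downarrow0).
\]
The limiting functions are linearly independent, so all coefficients converge, and $u_b\in\cU(\rho)$. This proves (ii). Moreover $y_{j-1}\le m_j\le y_{j+1}$, so $\|y-m\|_1\le4D$.

\emph{Step 4: free weights.} The intervals $I_j$ leave $k+1$ closed gaps in $[-D,D]$. They correspond to the successive steps of the sequence $0,\varepsilon_1,\dots,\varepsilon_k,0$. A gap at which the sequence rises contains an atom of $\nu$, and a gap at which it falls contains an atom of $\nu_*$. Select one atom of $\nu$ in each rising gap, say $t_1<\dots<t_p$, and form the $2p-1$ slots
\[
\{t_1\},\ (t_1,t_2),\ \{t_2\},\ \dots,\ \{t_p\}.
\]
If $\varepsilon_1=\varepsilon_k$, there are exactly $k$ slots. If $(\varepsilon_1,\varepsilon_k)=(+,-)$, there are $k+1$, and we drop the last. In these cases all point slots carry the sign $\varepsilon_1$. They are less than $D$ if $\varepsilon_1=+$, and greater than $-D$ if $\varepsilon_1=-$.

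If $(\varepsilon_1,\varepsilon_k)=(-,+)$, there are $k-1$ slots and all $t_i$ lie in $(-D,D)$. There are $p+1$ falling gaps, so $p<K$. If $\nu$ has a further atom, we use it as an extra interval endpoint, which splits an interval slot or adds one at an end. Otherwise $\nu$ has fewer than $K$ atoms, and we append the slot $(t_p,D)$, which carries the sign $+$.

In every case $u_b=\varepsilon_kH_J$ is a nonnegative combination of generators (a) and (c). Also $y_{2i-2}\le t_i\le y_{2i}$, and $\{t_i\}$ has position $2i-1$ or $2i$ in the list. Hence $J_j\subset[y_{j-3},y_{j+3}]$, and summing over $j$ gives (i).
\end{proof}

The zeros in \eqref{eq:pieces} cancel in $r_b=u_b/f_b$, which extends to a smooth positive function. The derivative $(\log r_b)'(x)$ is an average of differences $a_1(x,z;y')-a_1(x,z;y)$, so Lemma \ref{lem:det} controls it. We are free to multiply each $u_b$ by a positive constant.

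\subsection{Bounded means}
\begin{theorem}\label{thm:D}
Let $1\le D<\infty$ and $K\ge1$. If $\rho$ and $\rho_*$ both belong to $\Meq_{K,D}$, or both belong to $\Mfr_{K,D}$, then
\[
s(\rho)\ge e^{-CD^2}\,W_2(\rho,\rho_*).
\]
\end{theorem}
\begin{proof}
Put $g_b=|f_b|/\sqrt\rho$, $g=|f|/\sqrt\rho=\sum_bg_b$ and $\delta=\|g\|_2=\|f\|_\rho$. Let $x_b$ maximize $g_b$, normalize $u_b$ so that $r_b(x_b)=1$, and set $u=\sum_bu_b\in\cU(\rho)$. All $u_b$ have the sign of $f$.

\emph{Step 1: comparison of $u$ with $f$.} Fix $b$ and $x$. Let $L=|x-x_b|$, and let $n$ be the number of zeros $z_l$ in the closed segment between $x_b$ and $x$. Lemma \ref{lem:det}(i) gives $|\log r_b(x)|\le2DL$. This is at most $400D^2$ if $L\le200D$. If $L>200D$ and $n\ge L^2/200$, then Lemma \ref{lem:det}(ii) applies along the whole segment and gives
\[
|\log r_b(x)|\le\frac{L(12D+2D^2L)}{n}\le412D^2 .
\]
In both cases $\Xi^{-1}\le r_b(x)\le\Xi$, where $\Xi=e^{412D^2}$.

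It remains to treat $L>200D$ and $n<L^2/200$. We show that $g_b(x)$ is then negligible, and may assume that it is nonzero. By \eqref{eq:pieces},
\[
\log g_b(t)=-\frac{t^2}4+\sum_l\log|t-z_l|+\chi(t).
\]
The function $\chi$ is $\frac32D$-Lipschitz, since $\log\int E_k\,d\lambda$ and $\log(\rho/\varphi)$ are $D$-Lipschitz. For each term, consider its average over the middle third $S$ of the segment, minus the mean of its two endpoint values.
\begin{itemize}
\item For $-t^2/4$ the difference is $L^2/16-L^2/432\ge L^2/17$.
\item For a zero outside the segment it is nonnegative, by concavity.
\item For a zero in the segment it is at least $\log(L/6)-1-\log L\ge-3$.
\item For $\chi$ it is at least $-DL$.
\end{itemize}
Since $g_b(x_b)\ge g_b(x)$, Jensen's inequality yields
\[
\frac3L\int_Sg_b\,dt\ \ge\ g_b(x)\,e^{L^2/17-3n-DL}\ \ge\ g_b(x)\,e^{2DL+L^2/40}.
\]
Let $\kappa(t)=e^{-500-t^2/80}$, so that $\|\kappa\|_1\le1/4$. As $L>200$, we have $e^{-L^2/40}\le\kappa(x-t)$ for $t\in S$. Therefore $\max(1,r_b(x))\,g_b(x)\le(\kappa*g_b)(x)$ in this case.

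Summing over $b$ gives a bound that does not involve the number of pieces:
\begin{equation}\label{eq:sandwich}
\Xi^{-1}(g-\kappa*g)\ \le\ \frac{|u|}{\sqrt\rho}\ \le\ \Xi\,g+\kappa*g .
\end{equation}
In particular $\|u\|_\rho\le2\Xi\delta$.

\emph{Step 2: comparison of $\bar\rho$ with $\rho$.} We find an interval $\Omega$ with
\begin{equation}\label{eq:Omega}
\int_{\Omega^c}g^2\,dx\le\frac{\delta^2}4,\qquad\bar\rho\le e^{CD^2}\rho\quad\text{on }\Omega .
\end{equation}
The function $q(x)=f(x)/\varphi(x)=\int_{-D}^De^{xy-y^2/2}h(y)\,dy$ is entire. Since $|h|\le1$, its $j$-th Taylor coefficient has modulus at most $3D^j/j!$. Also $\rho(x)\ge\varphi(|x|+D)$. Let $A$ be a large absolute constant, and let $r$ be the least number with $r\ge AD$ and $e^{-r^2}\le\delta$. For $\Omega=[-4r,4r]$,
\[
\int_{\Omega^c}g^2\,dx\le9\int_{\Omega^c}\varphi(x)e^{3D|x|+D^2/2}\,dx\le e^{-7r^2}\le\frac{\delta^2}4 .
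\]
If $r=AD$, the second part of \eqref{eq:Omega} follows from Lemma \ref{lem:basic}, with $B=2D$ and $\ell(x)\le|x|+D$.

Otherwise $\delta=e^{-r^2}$. Since $\rho\le1$, we have $\|q\|_{L^2(-r,r)}\le\delta/\varphi(r)\le3e^{-r^2/2}$. Let $q_N$ be the Taylor polynomial of $q$ of degree less than $N=\lceil\eta r^2\rceil$. Expansion in Legendre polynomials gives
\[
\max_{|z|\le5r}|q_N(z)|\le C^N\|q_N\|_{L^2(-r,r)} .
\]
Fix the absolute constant $\eta>0$ so that $C^{\eta}\le e^{1/10}$. If $A$ is large in terms of $\eta$, then for $|z|\le5r$,
\[
|q(z)-q_N(z)|\le3\sum_{j\ge N}\Big(\frac{5e}{\eta A}\Big)^j\le e^{-r^2}.
\]
It follows that $|q|\le e^{-r^2/3}$ on this disc. Cauchy's estimate and the lower bound on $\rho$ then give $|f|+|f'|\le e^{-r^2/4}\rho$ on $\Omega$. In particular $\rho/2\le\rho_*\le2\rho$ there.

For $x\in\Omega$ and $|y-x|\le1/r$ we have $|(\log\rho_*)'(y)|\le|y|+D\le5r$. If $|\psi(x)|>1/r$, then
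\[
|f(x)|=\Big|\int_x^{T(x)}\rho_*\,dy\Big|\ge\frac{e^{-5}\rho(x)}{2r},
\]
which is impossible for large $A$. So $|\psi(x)|\le1/r$ and $\bar\rho(x)\le2e^5\rho(x)$. This proves \eqref{eq:Omega}.

\emph{Step 3.} The function $\psi u=fu/\bar\rho$ is nonnegative. By \eqref{eq:sandwich} and \eqref{eq:Omega},
\[
\int\psi u\,dx\ \ge\ e^{-CD^2}\,\Xi^{-1}\int_\Omega g\,(g-\kappa*g)\,dx\ \ge\ \tfrac12e^{-CD^2}\,\Xi^{-1}\delta^2 .
\]
We divide by $\|u\|_\rho\le2\Xi\delta$ and use $W_2(\rho,\rho_*)\le2\delta$.
\end{proof}

\subsection{Unbounded means}
With equal weights, the restriction on the means can be removed.

\begin{theorem}\label{thm:K}
For all $\rho,\rho_*\in\Meq_{K,\infty}$ we have $s(\rho)\ge e^{-CK^4}\,W_2(\rho,\rho_*)$.
\end{theorem}
\begin{proof}
Write $s=s(\rho)$ and $B_0=\max_i|\mu_i-\mu_i^*|\ge W_2(\rho,\rho_*)$.

\emph{Step 1: distant targets.} We claim that
\begin{equation}\label{eq:far}
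B_0\le CK(1+\sqrt K\,s).
\end{equation}
By reflection, assume $\mu_j^*-\mu_j=B_0$. Let $x_0=\mu_j-1$, and define $x_1$ by $KF(x_1)=j-1+\frac1{20}$. Since $KF_*(y)\le j-1+K\Phi(y-\mu_j^*)$, we have $T(x_1)\ge\mu_j^*-CK$.

Suppose $x_1>x_0$. Then $\sum_{i<j}(1-\Phi(x_1-\mu_i))\ge\Phi(-1)-\frac1{20}\ge\frac1{10}$. So $j\ge2$ and $1-\Phi(x_1-\mu_{j-1})\ge1/(10K)$. Let $\bar\varphi(x)$ be the average of $\varphi(x-m)$ over $m\in[\mu_{j-1},\mu_j]$. As $2\varphi\ge1-\Phi$ on $[0,\infty)$, we get $\bar\varphi\ge1/(CK)$ on $[x_0,x_1]$. The flux $-\bar\varphi'$ is admissible, also when the two means coincide. Its squared norm is at most $K/2$, because
\[
\int\frac{(\varphi(x-d)-\varphi(x))^2}{\varphi(x-d)+\varphi(x)}\,dx\le4(1-e^{-d^2/8})\le\frac{d^2}2 .
\]
Integration by parts gives $\int T'\bar\varphi\,dx\le1+\sqrt K\,s$, so $T(x_1)-T(x_0)\le CK(1+\sqrt K\,s)$. This last inequality is trivial if $x_1\le x_0$.

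Hence $\psi\ge B_0-CK(1+\sqrt K\,s)$ on $[\mu_j-1,\mu_j+1]$, an interval of mass more than $2/3$ under $\varphi(x-\mu_j)$. Elsewhere $\psi\ge-B_0$. Since $\int\psi(x)\varphi(x-\mu_j)\,dx\le\sqrt K\,s$, we obtain \eqref{eq:far}. The theorem follows unless $B_0\le B:=C_1K$ for a suitable absolute constant $C_1\ge2$. We assume this from now on.

\emph{Step 2: clusters.} Let $\Gamma=AK^2$, where $A$ is a large absolute constant; the constants $C$ below do not depend on it. Split the indices into groups $\beta$ by cutting wherever $\mu_{i+1}-\mu_i>4\Gamma$. Let $\rho_\beta$ and $f_\beta$ be the contributions of a group to $\rho$ and $f$, and put $g_\beta=|f_\beta|/\sqrt{\rho_\beta}$. Let $J_\beta$ be the convex hull of the $\mu_i,\mu_i^*$ with $i\in\beta$, and let $d_\beta(x)=\operatorname{dist}(x,J_\beta)$. These intervals have length at most $5K\Gamma$ and are at least $3\Gamma$ apart.

Choose a group $\alpha$ maximizing $\delta=\|g_\alpha\|_2$. Transporting each group separately and using Lemma \ref{lem:basic}(iii), we get $W_2(\rho,\rho_*)^2\le4K\delta^2$. We also have
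\begin{equation}\label{eq:tail}
g_\beta(x)\le\delta\,e^{-d_\beta(x)^2/8}\qquad\text{if }d_\beta(x)\ge\Gamma .
\end{equation}
To see this, translate and reflect so that $\max J_\beta=0<x$. Apply Proposition \ref{prop:dec} to the group $\beta$, unless $f_\beta=0$. By Lemma \ref{lem:det}(i), each piece is the product of $\varphi$, a polynomial of degree less than $K$ and a positive nonincreasing function. Thus $|f_b(x)|\le(Cx)^K\varphi(x)\int_0^1|f_b|$ for $x\ge1$. The pieces have a common sign, so $|f_\beta(x)|\le(Cx)^K\varphi(x)\,\delta$. Together with $\rho_\beta(x)\ge\varphi(x+B)/K$, this gives \eqref{eq:tail}.

\emph{Step 3: the test flux.} Translate so that $\mu_i=0$ for some $i\in\alpha$. Apply Proposition \ref{prop:dec} to the group $\alpha$, normalize $r_b(0)=1$, and sum. By Lemma \ref{lem:det}(i), we obtain $u\in\cU(\rho)$ with $e^{-B|x|}\le u/f_\alpha\le e^{B|x|}$. Since $\rho\ge\varphi/K$, we have $\ell(x)\le|x|+B$. Lemma \ref{lem:basic} gives
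\[
\omega^{-1}\le\frac{u}{f_\alpha}\cdot\frac{\rho}{\bar\rho}\le\omega,\qquad\omega(x)=e^{4B(|x|+B)} .
\]
Let $\Omega=\{d_\alpha\le\Gamma\}$. Because $|x|\le d_\alpha(x)+5K\Gamma$, for large $A$ we have $K\le e^{\Gamma^2/100}$ and $\omega\le\exp(\max(\Gamma,d_\alpha)^2/100)$. By \eqref{eq:tail},
\[
\|\omega g_\alpha\|_{L^2(\Omega^c)}\le\delta e^{-\Gamma^2/9},\qquad\|g_\beta\|_{L^2(\Omega)}\le\delta e^{-\Gamma^2/9}\quad(\beta\ne\alpha).
\]
In particular $\|u\|_\rho\le\|\omega g_\alpha\|_2\le2e^{\Gamma^2/100}\delta$. On $\Omega$ the nearest mean $\mu_i$ belongs to the group $\alpha$, so $\rho\le K\rho_\alpha$ there. Using $\psi=\sum_\beta f_\beta/\bar\rho$ and $\rho\ge\sqrt{\rho_\alpha\rho_\beta}$, we find
\[
\int\psi u\,dx\ge\int_\Omega\frac{g_\alpha^2}{K\omega}\,dx-\sum_{\beta\ne\alpha}\int\omega g_\alpha g_\beta\,dx\ge\Big(\tfrac12e^{-\Gamma^2/50}-2e^{\Gamma^2/50-\Gamma^2/9}\Big)\delta^2 .
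\]
For large $A$ this gives $s\ge e^{-\Gamma^2}W_2(\rho,\rho_*)$.
\end{proof}

\section{Global Convergence}\label{sec:conv}
Let $\cM$ be one of the models above. Let $c\le1$ be its constant, namely $e^{-CD^2}$ if $D<\infty$ and $e^{-CK^4}$ for $\Meq_{K,\infty}$.

\subsection{Natural gradient flow}
Equation \eqref{eq:flow} is defined only at regular points. We extend it by minimizing movements \cite{AGS}. For $\tau>0$, consider the implicit step
\begin{equation}\label{eq:prox}
\rho^{n+1}\in\mathop{\arg\min}_{\rho\in\cM}\ R(\rho)+\frac{W_2(\rho,\rho^n)^2}{2\tau}.
\end{equation}
A natural gradient flow is a locally uniform limit of $t\mapsto\rho^{\lfloor t/\tau\rfloor}$ along a sequence $\tau\to0$. One exists from every initial point, by compactness and the estimate $W_2(\rho^n,\rho^m)^2\le2\tau|n-m|R(\rho^0)$. Near a regular point, the optimality condition in \eqref{eq:prox} is
\[
(G_W(\theta^{n+1})+o(1))(\theta^{n+1}-\theta^n)=-\tau\nabla_\theta R(\theta^{n+1})\qquad(\tau\to0).
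\]
So the limit solves \eqref{eq:flow} on each time interval on which it is regular.

\begin{theorem}\label{thm:flow}
Let $\rho_e$ be any probability measure on $\bR$ with finite second moment, and let $\epsilon_*=\min_{\rho\in\cM}W_2(\rho,\rho_e)$.
\begin{enumerate}
\item[(i)] Every point with $s(\rho)=0$, and in particular every local minimizer of $R$ on $\cM$, satisfies $W_2(\rho,\rho_e)\le2\epsilon_*/c$.
\item[(ii)] For every $\rho^0\in\cM$ and $\tau>0$, the iterates \eqref{eq:prox} satisfy
\[
W_2(\rho^n,\rho_e)\le\max\big\{(1+\tau c^2/4)^{-n/2}\,W_2(\rho^0,\rho_e),\ 4\epsilon_*/c\big\}.
\]
\item[(iii)] Every natural gradient flow satisfies
\[
W_2(\rho_t,\rho_e)\le\max\big\{e^{-c^2t/8}\,W_2(\rho_0,\rho_e),\ 4\epsilon_*/c\big\}\qquad(t\ge0).
\]
\end{enumerate}
\end{theorem}
\begin{proof}
Let $\rho_*\in\cM$ attain $\epsilon_*$. The displacements from $\rho$ to $\rho_e$ and to $\rho_*$ differ by $\epsilon_*$ in $L^2(\rho)$. By Theorem \ref{thm:D} or \ref{thm:K},
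\[
s(\rho)\ge c\,W_2(\rho,\rho_*)-\epsilon_*\ge c\,W_2(\rho,\rho_e)-2\epsilon_* .
\]
With Lemma \ref{lem:curve}, this proves (i).

Write $w_n=W_2(\rho^n,\rho_e)$ and $t_n=W_2(\rho^n,\rho^{n+1})$. Testing \eqref{eq:prox} with the curves of Lemma \ref{lem:curve}, and with $\rho^n$, gives
\begin{equation}\label{eq:proxineq}
\tau s(\rho^{n+1})\le t_n,\qquad w_{n+1}^2+t_n^2/\tau\le w_n^2 .
\end{equation}
Thus $w_n$ is nonincreasing. As long as $w_{n+1}\ge4\epsilon_*/c$, we have $s(\rho^{n+1})\ge cw_{n+1}/2$, and so $(1+\tau c^2/4)w_{n+1}^2\le w_n^2$. This proves (ii). Letting $\tau\to0$ gives (iii).
\end{proof}

\begin{remark}
If $\rho_e$ is the empirical measure of a sample, then $\epsilon_*$ is at most the sampling error plus the error of approximating the true law in $\cM$. For bounded means, the flow reaches $e^{CD^2}$ times this sum in a time logarithmic in the accuracy. Increasing $K$ worsens neither the factor nor the rate in this bound.
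\end{remark}

Chen and Li observed numerically that the intrinsic distance of a mixture model differs from $W_2$. For our models the two are uniformly equivalent. A related property of the set of real-rooted polynomials is due to Kostov \cite{Kostov}.

\begin{proposition}
Let $d_W(\rho,\rho_*)$ be the infimum of the $W_2$-lengths of curves in $\cM$ joining $\rho$ to $\rho_*$. Then $W_2\le d_W\le5W_2/c$.
\end{proposition}
\begin{proof}
Run the flow from $\rho$ with target $\rho_*$. By \eqref{eq:proxineq} and the Cauchy-Schwarz inequality, its length on $[t,t+8/c^2]$ is at most $\sqrt8\,W_2(\rho_t,\rho_*)/c$. By Theorem \ref{thm:flow}(iii), its total length is at most $\sqrt8\,(1-e^{-1})^{-1}W_2(\rho,\rho_*)/c$.
\end{proof}

\subsection{Forward-Euler scheme}
We now work in $\Meq_{K,\infty}$. As coordinates we take the coefficients of $P(z)=\prod_i(z-\mu_i)$, in which the metric does not degenerate when means collide. Let $\gamma$ be the boundary of the union of the open unit discs centered at the $\mu_i$. Then $F_P(x)=\frac1{2\pi iK}\oint_\gamma\Phi(x-z)\frac{P'(z)}{P(z)}dz$. Integration by parts shows that a real polynomial $S$ of degree less than $K$, viewed as a variation of $P$, has the flux
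\[
u_S(x)=-\frac1{2\pi iK}\oint_\gamma\varphi(x-z)\frac{S(z)}{P(z)}\,dz .
\]
The Forward-Euler step $-\tau G_W^{-1}\nabla R$ in these coordinates is the minimizer of
\[
m_\tau(S)=-\int\psi u_S\,dx+\frac{\|u_S\|_\rho^2}{2\tau}.
\]
We let $S_\tau$ minimize $m_\tau$ subject to $P+S$ having only real roots. This is the $G_W$-projection of the Forward-Euler step onto the model. The next iterate is $P+S_\tau$, where $\tau$ is the first of $1,\frac12,\frac14,\dots$ with
\[
R(P+S_\tau)\le R(P)+\tfrac12m_\tau(S_\tau).
\]

\begin{lemma}\label{lem:taylor}
There is $\Lambda=e^{CK^2}$ with the following properties. Let $P$ and $P+S$ be real-rooted, and let $\psi_S$ be the displacement from $\rho=\rho_P$ to $\rho_{P+S}$.
\begin{enumerate}
\item[(i)] If $\|u_S\|_\rho\le1/\Lambda$, then $\|\psi_S-u_S/\rho\|_{L^2(\rho)}\le\Lambda\|u_S\|_\rho^2$.
\item[(ii)] If $W_2(\rho,\rho_{P+S})<1/(4\Lambda)$, then $\|u_S\|_\rho\le2W_2(\rho,\rho_{P+S})$.
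\end{enumerate}
\end{lemma}
\begin{proof}
We first show that $\eta:=\max_\gamma|S/P|\le e^{CK^2}\|u_S\|_\rho$ for every $S$. For $z_0$ outside the closed discs, put
\[
A(z)=\prod_j\sin\frac{z-\mu_j}{|z_0-\mu_j|},\qquad\chi(z)=\frac{1-A(z)/A(z_0)}{z_0-z}.
\]
We have $|A(z_0)|\ge(4/5)^K$, and $|A|\le C^K$ on the strip $|\operatorname{Im}z|\le2$. So $\chi$ is entire of exponential type at most $K$, and $\|\chi\|_{L^2(\bR)}\le C^K$; near $z_0$ we use the maximum principle. By the Paley-Wiener theorem, $\chi=\varphi*\xi$ with $\|\xi\|_2\le e^{K^2/2}C^K$. Since $AS/P$ is entire,
\[
\frac{S(z_0)}{P(z_0)}=\frac1{2\pi i}\oint_\gamma\chi\,\frac SP\,dz=-K\int u_S\,\xi\,dx .
\]
The claim follows from $\|u_S\|_2\le\|u_S\|_\rho$.

In (i) we may therefore assume $\eta\le1/2$. By Rouch\'e's theorem, the ordered roots of $P$ and $P+S$ differ by at most $B=2K$. The residual $f=F_P-F_{P+S}$ is given by the formula for $u_S$ with $S/P$ replaced by $\log(1+S/P)$. Let $d=\min_i|x-\mu_i|$, so that $d\le\ell(x)$ and $\varphi(d)\le K\rho(x)$. On $\gamma$ we have $|\varphi(x-z)|+|\varphi'(x-z)|\le Ce^{2d}\varphi(d)$. Writing $\omega$ for factors of the form $e^{CK(\ell(x)+K)}$, we obtain
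\[
|f|+|f'|\le\omega\eta\rho,\qquad|f-u_S|\le\omega\eta^2\rho .
\]
Lemma \ref{lem:basic} gives $|\psi_S|\le\omega\eta$, and then $|\bar\rho-\rho|\le|f'|+\omega|\psi_S|\rho\le\omega\eta\rho$. Hence
\[
\Big|\psi_S-\frac{u_S}\rho\Big|=\Big|\frac{f-u_S}{\rho}-\psi_S\,\frac{\bar\rho-\rho}{\rho}\Big|\le\omega\eta^2 .
\]
As $\ell(x)\le|x-\mu_i|+\sqrt{2\log K}$ for every $i$, we have $\int\omega^2\rho\,dx\le e^{CK^2}$. This proves (i).

Closed $W_2$-balls about $\rho$ in the model are connected. Otherwise, a nonempty closed and relatively open part missing the center would contain a local minimizer of $W_2(\cdot,\rho)$, contrary to Theorem \ref{thm:flow}(i). By (i), the bound $\|u_S\|_\rho\le1/(2\Lambda)$ implies $\|u_S\|_\rho\le2W_2(\rho,\rho_{P+S})$. On a ball of radius less than $1/(4\Lambda)$, the continuous function $\|u_S\|_\rho$ therefore omits the value $1/(2\Lambda)$. It vanishes at the center, and (ii) follows.
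\end{proof}

\begin{theorem}\label{thm:euler}
Let $\rho_e=\rho_*\in\Meq_{K,\infty}$ and $0<\epsilon\le1/2$. From any $\rho^0\in\Meq_{K,\infty}$, the projected Forward-Euler iterates satisfy $W_2(\rho^n,\rho_*)\le\epsilon$ for all
\[
n\ge e^{CK^4}\big(1+W_2(\rho^0,\rho_*)\big)+\log_2\log_2(1/\epsilon).
\]
The initial means $\mu_i=K\int_{(i-1)/K}^{i/K}Q_*(t)\,dt$ give $W_2(\rho^0,\rho_*)\le2$.
\end{theorem}
\begin{proof}
Let $\rho$ be the current iterate, with $w=W_2(\rho,\rho_*)>0$, and let $w_+$ be the next error. Norms and inner products are those of $L^2(\rho)$, and $v_S=u_S/\rho$. Since $m_\tau(S_\tau)\le0$, we have $\|v_{S_\tau}\|\le2\tau w$. If $\|v_S\|\le1/\Lambda$, Lemma \ref{lem:taylor}(i) gives
\[
R(P+S)-R(P)=-\langle\psi,\psi_S\rangle+\tfrac12\|\psi_S\|^2\le-\langle\psi,v_S\rangle+(\Lambda w+2)\|v_S\|^2 .
\]
So every $\tau\le\tau_0:=1/(2\Lambda w+4)$ passes the line search, and the accepted step is at least $\tau_0/2$.

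As a competitor, take the implicit step $P+S'$ of \eqref{eq:prox} with step size $\tau_0/14$, and put $t=\|\psi_{S'}\|$. By \eqref{eq:proxineq},
\[
\langle\psi,\psi_{S'}\rangle\ge7t^2/\tau_0,\qquad t\ge c\tau_0(w-t)/14 .
\]
Thus $c\tau_0w/28\le t\le\tau_0w/7<1/(4\Lambda)$. Both parts of Lemma \ref{lem:taylor} apply. For the accepted $\tau$,
\[
m_\tau(S_\tau)\le m_\tau(S')\le-\frac{7t^2}{\tau_0}+4\Lambda wt^2+\frac{4t^2}{\tau_0}\le-\frac{t^2}{\tau_0}\le-\frac{c^2\tau_0w^2}{784}.
\]
Hence $w_+\le w-c^2\tau_0w/1568$. While $w\ge1/(16\Lambda)$ we have $\tau_0w\ge1/(66\Lambda)$, so each step reduces the error by at least $e^{-CK^4}$.

Now let $w\le1/(16\Lambda)$, and let $P+S_*$ represent the target. Lemma \ref{lem:taylor} gives $\|\psi-v_{S_*}\|\le4\Lambda w^2$. Since $m_1(S)=\frac12\|\psi-v_S\|^2-\frac12w^2$, the same bound holds for $S_1$. With $\|v_{S_1}\|\le2w$, we get $\|\psi-\psi_{S_1}\|\le8\Lambda w^2\le w/2$. The unit step is therefore accepted, and $8\Lambda w_+\le(8\Lambda w)^2$. This proves the iteration bound.

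The stated initial means give the uniform $K$-point measure $\nu^0$ closest to $\rho_*$. Hence $W_2(\nu^0,\rho_*)\le W_2(\nu_*,\rho_*)\le1$, and also $W_2(\rho^0,\nu^0)\le1$.
\end{proof}

\section{Examples}\label{sec:examples}
\subsection{Dependence on the diameter}
The exponent in Theorem \ref{thm:D} has the right order.

\begin{proposition}
If $s(\rho)\ge c\,W_2(\rho,\rho_*)$ holds on $\Meq_{K,D}$ for every $K$, then $c\le\sqrt{4+D^2}\,e^{-D^2/8}$.
\end{proposition}
\begin{proof}
Take $\rho=\varphi$ and $\nu_*=(1-\frac1K)\delta_0+\frac1K\delta_D$. As in Lemma \ref{lem:curve}, $K\psi$ converges in $L^2(\varphi)$ to $v(x)=\int_0^De^{xy-y^2/2}dy$ as $K\to\infty$. Admissible fluxes lie in the span of $\varphi$ and $x\varphi$, and $\int v\varphi\,dx=D$, $\int xv\varphi\,dx=D^2/2$. So $\limsup Ks(\rho)\le\frac D2\sqrt{4+D^2}$. On the other hand,
\[
\|v\|^2_{L^2(\varphi)}=\int_0^D\!\!\int_0^De^{yy'}\,dy\,dy'\ge\frac{D^2}4e^{D^2/4}.\qedhere
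\]
\end{proof}

\subsection{Separate variances and higher dimensions}
The next examples use moment matching at large noise, a mechanism studied for the likelihood in \cite{KB}. The first rests on Pearson's observation \cite{Pearson} that five moments need not determine a mixture of two Gaussians.

\begin{proposition}\label{prop:bad}
In each of the following models there is a target in the model for which $R$ has a nonglobal local minimizer in the parameter space:
\begin{enumerate}
\item[(i)] mixtures of two Gaussians on $\bR$, with unknown weight, means and two variances;
\item[(ii)] equally weighted mixtures of $16$ Gaussians on $\bR^5$, with a known common spherical covariance.
\end{enumerate}
\end{proposition}
\begin{proof}
In each case we exhibit a family $\pi_\theta$ and members $\pi_{\theta'}\ne\pi_{\theta^*}$ whose moments agree up to an order $m$, with $\theta'$ isolated among the parameters having these moments. Convolve with $\gamma_t=\mathcal N(0,tI)$, and let $w_t(\theta)=W_2(\pi_\theta*\gamma_t,\pi_{\theta^*}*\gamma_t)$. For sub-Gaussian laws with $m$ matching moments, \cite[Theorem 2.1]{CNW} gives $w_t(\theta')=O(t^{-m/2})$ as $t\to\infty$.

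On a small fixed sphere around $\theta'$, the vector of moment differences up to order $m$ is bounded away from zero. Testing with $e^{i\xi\cdot x/\sqrt t}$ and expanding to order $m$ gives, uniformly on the sphere and for large $t$,
\[
w_t(\theta)\ge\sqrt{t/e}\,\sup_{|\xi|\le1}\big|(\hat\pi_\theta-\hat\pi_{\theta^*})(\xi/\sqrt t)\big|\ge c_0\,t^{-(m-1)/2},\qquad c_0>0 .
\]
So $w_t$ has a local minimizer inside the sphere. It is not global if the sphere is small.

For (i), take two-component mixtures with weights $p,1-p$ and $a=\mu_2-\mu_1>0$. The mean, the variance and
\[
\alpha=p(1-p)a^2,\qquad\beta=(2p-1)a,\qquad\zeta=(\sigma_2^2-\sigma_1^2)/a
\]
are coordinates. Any $\alpha>0$ and $\beta,\zeta\in\bR$ occur when the variance is large enough. The next three cumulants are
\begin{gather*}
\kappa_3=\alpha(\beta+3\zeta),\qquad\kappa_4=\alpha(\beta^2+6\beta\zeta+3\zeta^2-2\alpha),\\
\kappa_5=\alpha(\beta^3+10\beta^2\zeta+15\beta\zeta^2-8\alpha\beta-20\alpha\zeta).
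\end{gather*}
With $y=\alpha\zeta$, the equations $\kappa_3=1$, $\kappa_4=0$ define the curve $2\alpha^3=1-6y^2$, $|y|<1/\sqrt6$. On it,
\[
\kappa_5=(1+y-18y^2+18y^3)\,\alpha^{-2}+(4y-8)\alpha .
\]
This analytic function tends to $-\infty$ at both ends, since the cubic tends to $-2\pm4/\sqrt6<0$. So it takes some value at two distinct isolated points. Giving them the same mean and the same large variance provides $\theta',\theta^*$ with $m=5$.

For (ii), let $\pi_\theta$ be uniform on $16$ points, and take the two parity classes of $\{-1,1\}^5$. Their moments agree up to order $m=4$. Any measure with these moments satisfies $\int\sum_i(x_i^2-1)^2d\pi=0$ and is carried by the cube. Hence there are only finitely many such parameters.
\end{proof}

\section{Comparison with Fisher-Rao and Euclidean Gradient Descent}\label{sec:comparison}
Both the loss and the metric matter in the results above. By \cite[Theorem 1]{Jin}, for every $K\ge3$ there is a target in $\Meq_{K,\infty}$ whose population likelihood has a nonglobal local maximum. No choice of metric removes a local maximum. So the Fisher-Rao natural gradient of the likelihood admits no analogue of Theorem \ref{thm:flow} on this model.

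Conversely, keep the Wasserstein loss and use the Euclidean gradient of the means. Take $K=2$, $\rho_*=\varphi$ and means $\pm a$ with $a$ small. The flow preserves this symmetry. Comparing standard deviations gives $W_2\ge\sqrt{1+a^2}-1$, while Lemma \ref{lem:basic}(iii) gives $W_2\le Ca^2$. Since $\|\partial_aF\|_\rho\le Ca$, we have $|dR/da|\le Ca^3$. The error along the Euclidean flow therefore decays no faster than a multiple of $1/t$. The natural gradient flow converges exponentially on the same problem.

\section{Discussion}\label{sec:discussion}
For univariate Gaussian location mixtures, the Wasserstein natural gradient converges from every starting point at an exponential rate. The rate can be bounded in terms of the diameter alone and, for equal weights, in terms of the number of components alone.

Our bounds count time and iterations. The implicit step \eqref{eq:prox} and the projection onto real-rooted polynomials are nonconvex subproblems, and we have not bounded their cost. We also do not know the true dependence on $K$ in Theorem \ref{thm:K}, in particular whether it is polynomial.

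The experiments of \cite{CL} let each component have its own variance. Proposition \ref{prop:bad} shows that convergence from every starting point is false in that model, and also for equal weights in dimension five. It remains open whether additional components restore a gradient inequality in these settings.

\end{document}
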